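\documentclass[aps,prx,nofootinbib,onecolumn,a4paper]{revtex4-2}

\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{Property}{Property}

\begin{document}
\title{A short proof of universal representation by regularised Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weights of a Boltzmann machine can be regularised by building them from binary patterns with the Hebbian rule.
Grzybowski \emph{et al.} proved that such machines can approximate any distribution while having the patterns as their only local energy minima.
Here we give a short proof of that theorem, with the same numbers of neurons and patterns.
We choose the biases in closed form, so that both the minima and the limiting distribution can be read from one product formula.
The argument needs no energy-gap estimate, no walk through degenerate states and no recursive tuning of parameters.
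It also treats zero probabilities directly, and shows that every configuration other than a pattern can be lowered in energy by a single spin flip.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Restricted Boltzmann machines (RBMs) with sufficiently many hidden neurons approximate every distribution on binary vectors~\cite{freund,leroux}.
Their energy, however, may have many local minima at unknown locations, which is an obstacle to sampling.
The Regularised Axons of Ref.~\cite{rapid} address this by assembling the weights from a list of patterns, as in a Hopfield network~\cite{hopfield}, so that the patterns indicate where the minima lie.

Grzybowski \emph{et al.}~\cite{source} showed that control of the minima is compatible with universality.
Their main result (Theorem~2 of Ref.~\cite{source}) concerns any distribution on a set $\Omega$ of spin configurations that is closed under inversion.
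It provides arbitrarily accurate regularised machines with $|\Omega|$ hidden neurons and $|\Omega|$ patterns, whose local minima are precisely those patterns.

In this work we derive that result from a single formula.
We keep the patterns of Ref.~\cite{source} and change the biases.
Each active hidden neuron then multiplies the Boltzmann weight by a factor that is greater than one on its own data point and smaller than one everywhere else.
Comparing the factors with one locates the minima, and summing over the hidden neurons gives the distribution.
The proof is self-contained.

Section~\ref{sec:prevwork} describes the earlier arguments and what we take from them, and Section~\ref{sec:prelim} defines the model.
The whole proof is in Section~\ref{sec:proofs}.
Section~\ref{sec:discussion} compares it with the original and records two by-products, and Section~\ref{sec:summary} concludes.

\section{Related work}\label{sec:prevwork}
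For unconstrained weights, universality goes back to Freund and Haussler~\cite{freund} and to Le Roux and Bengio~\cite{leroux}.
These authors write the visible marginal as a product over hidden neurons, and let each factor single out one visible configuration.
The last step of our proof uses their idea.
Later refinements let a hidden neuron handle a pair of adjacent configurations~\cite{montufaray} or a product distribution on a face of the cube~\cite{mra}.
More recently, Reinhart and De les Coves~\cite{reinhart} deduced the universality of RBMs from that of spin models, again with one hidden spin flagging each configuration.
These theorems neither impose the Hebbian form on the weights nor prescribe the local minima.

The only earlier proof known to us that meets both requirements is that of Ref.~\cite{source}.
It passes through five auxiliary properties.
Three of them identify the minima, by computing local fields in several cases and examining a plateau of states with equal energy.
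The other two place the patterns in an energy band and separate this band from the rest of the spectrum.
The probability ratios are then adjusted one after another.
We borrow from Ref.~\cite{source} the patterns in Eq.~\eqref{eq:patterns} and the cancellation that gives the weights in Eq.~\eqref{eq:weights}.
We also use a weak field to lift a degeneracy, a standard device in statistical physics.
Our contribution is the choice of biases in Eq.~\eqref{eq:parameters} and the shorter argument that it permits.

\section{Preliminaries and notation}\label{sec:prelim}
An RBM has visible spins $\bm v\in\{-1,1\}^V$, hidden spins $\bm h\in\{-1,1\}^H$ and parameters $\theta=(\bm W,\bm b,\bm c)$.
Its energy and its visible distribution are
\begin{equation}\label{eq:energy}
    E(\bm v,\bm h)=-\sum_{j=1}^V\sum_{\alpha=1}^H v_jW_{j,\alpha}h_\alpha-\bm b\cdot\bm v-\bm c\cdot\bm h,
    \qquad
    P_\theta(\bm v)\propto\sum_{\bm h}e^{-E(\bm v,\bm h)}.
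\end{equation}
The machine is \emph{regularised}, with patterns $\bm\xi^1,\dots,\bm\xi^K\in\{-1,1\}^{V+H}$ and amplitude $A>0$, if
\begin{equation}\label{eq:ra}
    W_{j,\alpha}=A\sum_{\eta=1}^K\xi^\eta_j\xi^\eta_\alpha ,
\end{equation}
where $j$ labels visible sites and $\alpha$ labels hidden ones.
As in Ref.~\cite{source}, this condition restricts only the weights.

We call a hidden neuron \emph{active} if its spin is $+1$.
A configuration will be written as $(\bm v,S)$, where $S=\{\alpha:h_\alpha=1\}$ is the set of active neurons.
Local minima are taken with respect to single spin flips.
Definitions differ in how they treat flips that leave the energy unchanged, but our conclusion will hold for all of them.

\section{Construction and proofs}\label{sec:proofs}
Let $\Omega=\{\bm v^1,\dots,\bm v^H\}$ consist of $H$ distinct visible configurations and satisfy $\Omega=-\Omega$, so that $\sum_\alpha\bm v^\alpha=0$.
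Let $P_{\rm data}$ be a probability distribution that vanishes outside $\Omega$, and write $p_\alpha=P_{\rm data}(\bm v^\alpha)\in[0,1]$.
We use the $K=H$ patterns $\bm\xi^\eta=(\bm v^\eta,\{\eta\})$, that is,
\begin{equation}\label{eq:patterns}
    \xi^\eta_j=v^\eta_j,\qquad \xi^\eta_\alpha=2\delta_{\alpha\eta}-1 .
\end{equation}
Their Hebbian weights are
\begin{equation}\label{eq:weights}
    W_{j,\alpha}=2Av^\alpha_j-A\sum_\eta v^\eta_j=2Av^\alpha_j .
\end{equation}
The remaining parameters are determined by one real number $t>2$:
\begin{equation}\label{eq:parameters}
    A=\tfrac14\ln t,\qquad
    \bm b=\bm v^1/t,\qquad
    c_\alpha=\tfrac12\ln(2+tp_\alpha)-2AV .
\end{equation}

\begin{Property}\label{prop:product}
Up to a positive constant, the Boltzmann weight $e^{-E}$ of $(\bm v,S)$ equals
\begin{equation}\label{eq:product}
    w(\bm v,S)=e^{\bm b\cdot\bm v}\prod_{\alpha\in S}f_\alpha(\bm v),
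    \qquad
    f_\alpha(\bm v)=(2+tp_\alpha)\,t^{\,\bm v^\alpha\cdot\bm v-V}.
\end{equation}
The factors satisfy
\begin{equation}\label{eq:factors}
    f_\alpha(\bm v^\alpha)=2+tp_\alpha>1,
    \qquad
    0<f_\alpha(\bm v)\le\frac{2+t}{t^2}<1\quad\text{for }\bm v\ne\bm v^\alpha .
\end{equation}
\end{Property}
\begin{proof}
Insert Eq.~\eqref{eq:weights} into the energy, and write $h_\alpha=2\cdot\mathbf 1_{\alpha\in S}-1$:
\begin{equation*}
    -E=\bm b\cdot\bm v
    +\sum_{\alpha\in S}\bigl(4A\,\bm v^\alpha\cdot\bm v+2c_\alpha\bigr)
    -\sum_{\alpha=1}^H\bigl(2A\,\bm v^\alpha\cdot\bm v+c_\alpha\bigr).
\end{equation*}
The terms of the first sum are $\ln f_\alpha(\bm v)$, and the second sum is constant because $\sum_\alpha\bm v^\alpha=0$.
Equation~\eqref{eq:factors} holds because $t>2$ and $\bm v^\alpha\cdot\bm v\le V-2$ whenever $\bm v\neq\bm v^\alpha$.
\end{proof}

This is all the preparation that the theorem requires.

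\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\{-1,1\}^V$ satisfy $\Omega=-\Omega$, and let $P_{\rm data}$ be any probability distribution on $\Omega$.
The regularised RBM above, with $H=|\Omega|$ hidden neurons and $K=|\Omega|$ patterns, has the following properties.
\begin{itemize}
    \item[(i)] For every $t>2$, each single spin flip from a pattern strictly raises the energy, and every other configuration admits a single spin flip that strictly lowers it. Hence there are exactly $H$ local minima, namely the patterns.
    \item[(ii)] As $t\to\infty$, $P_\theta(\bm v)\to P_{\rm data}(\bm v)$ for every $\bm v\in\{-1,1\}^V$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Raising the energy means decreasing $w$.
Start at a pattern $(\bm v^\eta,\{\eta\})$.
Deactivating $\eta$ divides $w$ by $f_\eta(\bm v^\eta)>1$.
Activating $\alpha\neq\eta$ multiplies it by $f_\alpha(\bm v^\eta)<1$.
Flipping a visible spin multiplies it by $e^{\pm2/t}t^{-2}<e/4<1$.

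Now suppose that $(\bm v,S)$ is not a pattern.
If $S\ne\emptyset$, some $\alpha\in S$ has $\bm v^\alpha\ne\bm v$, and deactivating it increases $w$.
If $S=\emptyset$, we increase $w$ by flipping a visible spin at which $\bm v$ differs from $\bm v^1$ or, if there is none, by activating neuron $1$.

(ii) Summing Eq.~\eqref{eq:product} over all subsets $S$ shows that $P_\theta(\bm v)$ is proportional to
\begin{equation}\label{eq:marginal}
    R_t(\bm v)=\frac{e^{\bm v^1\cdot\bm v/t}}{t}\prod_{\alpha=1}^H\bigl(1+f_\alpha(\bm v)\bigr).
\end{equation}
As $t\to\infty$ the exponential tends to $1$, and by Eq.~\eqref{eq:factors} so does every factor with $\bm v^\alpha\ne\bm v$.
What remains is $(3+tp_\eta)/t\to p_\eta$ if $\bm v=\bm v^\eta$, and $1/t\to0$ if $\bm v\notin\Omega$.
Thus $R_t(\bm v)\to P_{\rm data}(\bm v)$ for all $\bm v$, and the normalising sum $\sum_{\bm v}R_t(\bm v)$ tends to $1$.
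\end{proof}

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:main} contains Theorem~2 of Ref.~\cite{source}, and its proof does not depend on anything below.

\subsection{Comparison with the original proof}
Three steps of the original argument are no longer needed.

The first is the energy gap (Properties~4 and~5 of Ref.~\cite{source}).
There, the hidden biases are confined to a narrow window so that all patterns lie at least $A$ below all other states.
Here the hidden layer is summed exactly, and we only ever compare energies of neighbouring states.
In fact, our machine need not have such a gap: if $p_\eta=0$, the pattern $\bm\xi^\eta$ lies just $\ln2$ below $(\bm v^\eta,\emptyset)$, however large $A$ is.

The second is the recursive matching of probability ratios, which the expression $2+tp_\alpha$ replaces.
Its first term keeps the pattern stable and its second term supplies the probability.
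A vanishing $p_\alpha$, which corresponds to no finite ratio, is then not a special case.
This matters for universality, since a general support is made symmetric by adding points of probability zero.

The third is the study of the plateau (Properties~2 and~3 of Ref.~\cite{source}).
When $\bm b=0$, all states $(\bm v,\emptyset)$ have the same energy, and those with $\bm v\notin\Omega$ have no lower neighbour.
Reference~\cite{source} does not count them as minima, because a path of constant energy leads from them to a descent.
The field $\bm b=\bm v^1/t$ tilts the plateau, so that a single flip settles the matter.
If one prefers $\bm b=0$ and the convention of Ref.~\cite{source}, our proof still applies.
The only change in its conclusions is that the flips towards $\bm v^1$ at $S=\emptyset$ preserve the energy.

\subsection{Uniform accuracy}
Equation~\eqref{eq:marginal} also gives a rate of convergence.
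For any $\bm v$, the numbers $f_\alpha(\bm v)$ with $\bm v^\alpha\neq\bm v$ add up to at most $(2H+t)/t^2\le(H+1)/t$.
Using $1+x\le e^x$, we obtain
\begin{equation*}
    e^{-V/t}P_{\rm data}(\bm v)\le R_t(\bm v)\le e^{(V+H+1)/t}\bigl(P_{\rm data}(\bm v)+3/t\bigr).
\end{equation*}
The upper bound gives $\sum_{\bm v}R_t(\bm v)\le e^{(V+H+1+3\cdot2^V)/t}$.
Together with the lower bound, this controls the Kullback--Leibler divergence:
\begin{equation}\label{eq:kl}
    D(P_{\rm data}\,\|\,P_\theta)
    =\sum_{\alpha:\,p_\alpha>0}p_\alpha\ln\frac{p_\alpha}{P_\theta(\bm v^\alpha)}
    \le\frac{2V+H+1+3\cdot2^V}{t}\le\frac{6\cdot2^V}{t}.
\end{equation}
For $0<\varepsilon\le1$, the amplitude $A=\frac14\ln(6\cdot2^V/\varepsilon)$ therefore gives divergence at most $\varepsilon$.
One weight matrix achieves this accuracy for every distribution on $\Omega$, with only the hidden biases depending on the probabilities.

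\subsection{Memorisation}
The retrieval statements that make up Theorem~1 of Ref.~\cite{source} follow from the same formula.
Take $\bm b=0$ and replace every $p_\alpha$ by $1$.
Property~\ref{prop:product} remains valid, since its proof allows any $\bm b$ and any $p_\alpha\in[0,1]$.
Update the layers alternately at zero temperature, hidden layer first, breaking ties uniformly at random.
A hidden update produces $S=\{\alpha:f_\alpha(\bm v)>1\}$.
A visible update produces $\bm v^\eta$ if $S=\{\eta\}$, and a uniformly random vector if $S=\emptyset$.
So a stored vector stays fixed, and any other vector is redrawn until it lands in $\Omega$, which happens with probability one.

Finally, let $\bm x$ be $\bm v^\eta$ with one entry replaced by $0$, and assume that no other stored vector agrees with $\bm v^\eta$ on all the remaining entries.
The computation giving Eq.~\eqref{eq:product} holds for any real visible vector.
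It yields $f_\eta(\bm x)=(2+t)/t>1$ and $f_\alpha(\bm x)\le(2+t)/t^3<1$ for $\alpha\ne\eta$.
One update of each layer thus restores $\bm v^\eta$.

\section{Summary and outlook}\label{sec:summary}
We have reduced the universal representation theorem of Ref.~\cite{source} to the product formula~\eqref{eq:product} and the bounds~\eqref{eq:factors} on its factors.
The resulting machine is explicit, and its minima are the patterns under any convention for ties.

Inversion symmetry entered only through $\sum_\alpha\bm v^\alpha=0$, so the theorem holds for every nonempty set $\Omega$ whose elements sum to zero.
Any other set can be enlarged to $\Omega\cup(-\Omega)$, which at most doubles the numbers of hidden neurons, patterns and minima.
We have not addressed whether this enlargement can always be avoided.

\begin{thebibliography}{9}
\bibitem{freund}
Y.~Freund and D.~Haussler,
Unsupervised learning of distributions on binary vectors using two layer networks,
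in \emph{Advances in Neural Information Processing Systems 4} (1991), pp.~912--919.

\bibitem{leroux}
N.~Le Roux and Y.~Bengio,
Representational power of restricted Boltzmann machines and deep belief networks,
Neural Comput. \textbf{20}, 1631 (2008).

\bibitem{rapid}
A.~Pozas-Kerstjens, G.~Mu\~noz-Gil, E.~Pi\~nol, M.~\'A.~Garc\'ia-March, A.~Ac\'in, M.~Lewenstein, and P.~R.~Grzybowski,
Efficient training of energy-based models via spin-glass control,
Mach. Learn.: Sci. Technol. \textbf{2}, 025026 (2021), arXiv:1910.01592.

\bibitem{hopfield}
J.~J.~Hopfield,
Neural networks and physical systems with emergent collective computational abilities,
Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).

\bibitem{source}
P.~R.~Grzybowski, A.~Jankiewicz, E.~Pi\~nol, D.~Cirauqui, D.~H.~Grzybowska, P.~M.~Petrykowski, M.~\'A.~Garc\'ia-March, M.~Lewenstein, G.~Mu\~noz-Gil, and A.~Pozas-Kerstjens,
Universal representation by Boltzmann machines with Regularised Axons,
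arXiv:2310.14395 (2023).

\bibitem{montufaray}
G.~Mont\'ufar and N.~Ay,
Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines,
Neural Comput. \textbf{23}, 1306 (2011), arXiv:1005.1593.

\bibitem{mra}
G.~Mont\'ufar, J.~Rauh, and N.~Ay,
Expressive power and approximation errors of restricted Boltzmann machines,
in \emph{Advances in Neural Information Processing Systems 24} (2011), arXiv:1406.3140.

\bibitem{reinhart}
T.~Reinhart and G.~De les Coves,
Universal spin models are universal approximators in machine learning,
arXiv:2507.07669 (2025).
\end{thebibliography}

\end{document}
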